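# One Sample per Mode Suffices to Sample Ill-Conditioned Log-Concave Mixtures from Density Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler for a multimodal target must give separated modes their correct weights. It must also move efficiently inside modes that are ill-conditioned in incompatible ways. We prove that both can be done in polynomial time for a mixture of $k$ log-concave densities on $\mathbb R^d$, given values of the unnormalized mixture density and one random point from each component of non-negligible weight. The components and their weights are unknown, and no smoothness, overlap or separation is assumed. With probability $1-\delta$, the algorithm returns a reusable sampler with total variation error $\varepsilon$ and an estimate of the normalizing constant. Its cost is a polynomial of large degree in $d$, $k$, $1/\varepsilon$, $1/\delta$ and $\log R$, where the length scales of the problem lie between $1/R$ and $R$. If every component supplies a point and has weight at least $w$, a sample costs only a factor $\log(1/\varepsilon)$ in the accuracy, with polynomial dependence on $1/w$. The local moves are Metropolis steps for Langevin dynamics with a rank-one preconditioner that depends on time and position. We also show that the random points cannot be replaced by the exact modes: two concentric, well-conditioned components can require $e^{\Omega(d)}$ queries.

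## 1 Introduction

We consider the problem of drawing samples from a probability density on $\mathbb R^d$ of the form

$$\pi=\frac pZ,\qquad p=e^{-\Psi},\qquad Z=\int p,$$

where the potential $\Psi\colon\mathbb R^d\to(-\infty,\infty]$ can be evaluated and $Z$ is unknown. For smooth $\Psi$, a standard tool is the preconditioned Langevin equation

$$dX_t=\big[-B(t,X_t)\nabla\Psi(X_t)+\operatorname{div}B(t,X_t)\big]dt+\sqrt2\,B^{1/2}(t,X_t)\,dW_t. \tag{1}$$

Falk, Nagler, Habring and Pock [1] single out two difficulties for such dynamics. One is to cover disjoint modes. The other is to explore modes of diverse, ill-conditioned geometry. To treat both at once, they let $B$ change over time from the target covariance to an inverse Hessian. Their continuous-time rate depends on a log-Sobolev constant of the whole target, which deteriorates as modes separate. Their convergence theorem for the discrete scheme is qualitative. This leaves the question of whether any method overcomes both difficulties at polynomial cost.

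We answer this question for mixtures of log-concave densities. Some advice about the modes is necessary, since a narrow mode can be exponentially hard to find [2]. We show that one random point per component is enough. We call these points *seeds*. A single seed says almost nothing about the weight or the covariance of its component, so both must be learned from values of the sum $p$.

Our preconditioner is

$$B(t,x)=(x-y_t)(x-y_t)^\top,\qquad \operatorname{div}B(t,x)=(d+1)(x-y_t), \tag{2}$$

where the *anchor* $y_t$ switches at random within a learned list. While $y_t=y$, the solution of (1) stays on a ray from $y$, and $\log|X_t-y|$ is a one-dimensional Langevin diffusion. We replace this diffusion by a Metropolis random walk. The result is a version of the stretch move of Goodman and Weare [3], and it needs no derivatives. We use these moves while enlarging a neighborhood of each seed until it is all of $\mathbb R^d$.

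There are three obstacles. First, a denser component may hide the one being followed at some intermediate scale. Along the dyadic cells containing a random seed, this is unlikely. Second, the samples available for learning a shape are unlabeled, and most may come from other components. With (2), no clustering is needed, because a wrong anchor only wastes steps. Third, errors in the estimated masses could multiply over the scales. We prevent this by using excursions from a base distribution of known mass. Their occupation measure never exceeds the target, and it captures almost all of the followed component.

**Contributions.**

- We sample and integrate mixtures of log-concave densities from density values and one random seed per non-negligible component (Theorem 3, Corollary 1). The cost is polynomial, and conditioning and distances enter only through $\log R$. When all components are seeded and have inverse polynomial weight, we obtain a $\pi$-reversible chain with an inverse polynomial spectral gap.
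- The underlying result applies to an arbitrary integrable $p$. Any log-concave function below $p$ with an inverse polynomial share of the mass is covered from one random seed, whatever the rest of $p$ looks like (Theorems 1 and 2).
- We prove an exponential lower bound when the modes are known exactly but typical points are not. It holds for two components with bounded condition numbers, even if all derivatives can be queried (Theorem 4).

**Outline.** Section 2 reviews earlier work. Section 3 describes the algorithm and states the results, and Section 4 gives examples. All proofs are in Appendix A.

## 2 Related work

For a single log-concave density, annealing combined with rounding gives polynomial algorithms with polylogarithmic dependence on the range of scales [4, 5]. Recent analyses of learned constant preconditioners include [6, 7]. These methods look for one affine map that rounds the target. A mixture generally admits no such map.

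**Sampling with advice about the modes.** The closest work is that of Lee and Santana-Gijzen [8], which builds on the annealed leap-point sampler [9]. They tilt the target toward one point per mode, learn the level weights inductively, and jump between modes at the coldest level. We follow this architecture. They assume that each component keeps a substantial share of the mass under every tilt. Their bound is polynomial in the Poincaré constants of the tilted components and in $1/\varepsilon$. For log-concave components, we obtain polylogarithmic dependence on the scales and on $1/\varepsilon$ under their Gaussian tilt condition. For random seeds, we need no tilt condition.

Koehler, Lee and Vuong [10] start Langevin dynamics from $\widetilde O(k/\varepsilon^2)$ samples of $\pi$ itself; see also [11]. There the data supply the weights, and the running time depends polynomially on the conditioning of the components. Our seeds need not carry the correct weights. In other respects those results are more general: [8, 10] allow components that satisfy functional inequalities without being log-concave, and [10] needs only an approximate score. Our lower bound adapts the hidden-component construction of Ge, Lee and Risteski [2] to concentric components.

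**Unions of convex bodies.** The Karp–Luby method [12] handles a union when its members are accessible separately [13, 14]. We use its rule for removing double counting, but must first construct substitutes for the separate oracles. Vempala and Wibisono [15] sample nonconvex bodies under isoperimetry of the whole target, which excludes separated modes.

**Algorithmic ingredients.** Moves along lines through other sample points appear in [3, 16], and an archive of past states is used for this purpose in [17]. Simulated tempering is due to [18], and regeneration at an exactly samplable level appears in [19].

## 3 Theoretical results

### 3.1 Notation and preliminaries

Throughout, $p\colon\mathbb R^d\to[0,\infty)$ is measurable and $0<Z<\infty$. *Cost* counts evaluations of $p$, exact elementary operations on real numbers, and uniform or Gaussian random draws. We identify measures with their densities. The letters $C,c$ denote positive universal constants, and $\mathbb B(x,r)$ is a closed ball. Fix $R\ge2$ and $\gamma,\varepsilon,\delta\in(0,1/2]$.

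A *component* of $p$ is a log-concave function $f\le p$ with $\int f>0$. Its *weight* is $\int f/Z$, and its law is $\nu_f=f/\int f$. It is *$R$-regular* if the set $\{f\ge\frac12\sup f\}$ lies in $\mathbb B(0,R)$ and contains a ball of radius $1/R$.

Put $H_{y,s}x=y+e^{-s}(x-y)$. For an integrable $g\ge0$, the *stretch kernel* $S^g_y$ draws $s$ uniformly from $[-1,1]$. It moves from $x$ to $H_{y,s}x$ with probability $1\wedge e^{-ds}g(H_{y,s}x)/g(x)$, and otherwise stays. The map $(x,s)\mapsto(H_{y,s}x,-s)$ is an involution with absolute Jacobian $e^{-ds}$, so $S_y^g$ is reversible for $g$. Its Dirichlet form is

$$\mathcal E^g_y(u)=\frac14\int_{-1}^1\!\int\min\{g(x),e^{-ds}g(H_{y,s}x)\}\,\big(u(H_{y,s}x)-u(x)\big)^2dx\,ds. \tag{3}$$

This expression is monotone and homogeneous in $g$.

### 3.2 The algorithm

The input is a list of $n$ seeds together with $R,\gamma,\varepsilon,\delta$.

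**Ladders.** A *ladder* at a seed $x$ with $p(x)>0$ is a sequence of log-concave functions $q_1\le\dots\le q_L\equiv1$, together with

$$g_0=\frac{q_1}{\int q_1},\qquad z_0=p(x)\int q_1.$$

We build two kinds.

- *Dyadic ladder.* Let $D_1=2d+2\log(8/\gamma)$ and $\mathcal C=[-6RD_1,6RD_1)^d$. Split $\mathbb R^d$ into $\mathcal C$ and its complement. Then repeatedly halve all boxes inside $\mathcal C$, one coordinate per round in cyclic order, until their diameter is at most $\gamma/(32dR)$. For $x\in\mathcal C$, let $Q_1\subset\dots\subset Q_L=\mathbb R^d$ be the cells containing $x$, and set $q_\ell=\mathbf 1_{Q_\ell}$.
- *Gaussian ladder.* Let $D_2=12d\log(Rd)$ and $q_\ell=e^{-\beta_\ell|\cdot-x|^2}$. Start from $\beta_1=dR^2$ and multiply by $1-1/D_2$ until $\beta_\ell\le(25RD_2)^{-2}$. The next and last value is $\beta_L=0$.

The larger of the two lengths satisfies $L_*\le Cd\log^2(Rd/\gamma)$. With a sufficiently large universal constant $C_0$, set

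$$A=\frac{20L_*}{\gamma^2},\quad \Gamma=C_0d^9A^3,\quad J=\Big\lceil C_0Ad\log\frac{nL_*}{\delta}\Big\rceil,\quad T=\frac{216A^3L_*^2\Gamma J}{\varepsilon^2}. \tag{4}$$

**Processing a ladder.** Let the anchor list $\mathcal Y_1$ consist of $J$ independent samples from $g_0$. At stage $m=1,\dots,L$, the numbers $z_0,\dots,z_{m-1}$ and lists $\mathcal Y_1,\dots,\mathcal Y_m$ are available. Put

$$g_\ell=\frac{p\,q_\ell}{z_{\ell-1}},\qquad 1\le\ell\le m.$$

Define a chain $K_m$ on $\{0,\dots,m\}\times\mathbb R^d$. From $(\ell,x)$ it makes one of three moves, each with probability $1/3$:

- Move to $(\ell+1,x)$ with probability $1\wedge g_{\ell+1}(x)/g_\ell(x)$, if $\ell<m$.
- Move to $(\ell-1,x)$ with probability $1\wedge g_{\ell-1}(x)/g_\ell(x)$, if $\ell>0$.
- Apply $S_y^{g_\ell}$ with $y$ uniform in $\mathcal Y_\ell$, if $\ell>0$.

In all other cases it stays. The chain is reversible for the finite measure $\Pi(\ell,dx)=g_\ell(x)\,dx$.

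Let $\theta=1-1/T$. The following two experiments each run $K_m$ for an independent number $N$ of steps, where $\mathbb P(N=j)=(1-\theta)\theta^j$ for $j\ge0$.

- A *test at $x$* starts from $(m,x)$. It passes if the chain visits level $0$.
- A *trial* starts from $(0,X)$ with $X\sim g_0$. It succeeds if the chain avoids level $0$ at times $1,\dots,N$ and ends at level $m$. Its output is the final position.

Repeat trials until $J$ have succeeded, and discard the ladder if $8ATJ$ trials do not suffice. If $r$ trials were used, set $z_m=Tz_{m-1}J/r$ and let $\mathcal Y_{m+1}$ be the list of outputs.

**Combining ladders.** Number the surviving ladders by $a=1,2,\dots$, and use their last-stage tests and trials. Let $u^a(x)$ be the probability that the test of ladder $a$ passes at $x$. Let $z^a$ be its number $z_{L-1}$, and put

$$z=\sum_az^a,\qquad U=1-\prod_a(1-u^a),\qquad \sigma=\frac{Up}{\int Up}.$$

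A *combined trial* chooses $a$ with probability $z^a/z$ and runs a trial of that ladder. If this outputs $x$, it runs the tests of all ladders $b<a$ at $x$. It succeeds, with output $x$, if none of them passes.

The sampler repeats combined trials until one succeeds. The estimate $\widehat Z$ is $Tz$ times the fraction of successes among $\lceil C_0AnT\varepsilon^{-2}\log(2/\delta)\rceil$ combined trials. If no ladder survives, the algorithm reports failure.

### 3.3 Main results

We first identify the seeds from which a component can be followed. For a ladder and a component $f$, write

$$Z_\ell=\int pq_\ell,\qquad F_\ell=\int fq_\ell,\qquad \nu_\ell=\frac{fq_\ell}{F_\ell}.$$

**Definition 1 (Admissible seed).** A ladder is *balanced* for $f$ if

$$\int\min(g_0,\nu_1)\ge\frac1A,\qquad \frac{Z_1}A\le z_0\le AF_1,\qquad Z_{\ell+1}\le AF_\ell\quad(1\le\ell<L). \tag{5}$$

A point is *admissible* for $f$ if its dyadic or its Gaussian ladder is balanced for $f$.

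The algorithm never needs to know which seeds are admissible. Most points of a component are.

**Theorem 1 (Admissible seeds).** *Let $f$ be an $R$-regular component of $p$.*

1. *If $f$ has weight at least $\gamma$, a point drawn from $\nu_f$ is admissible with probability at least $1-\gamma$.*
2. *A point $x$ is admissible if $f(x)\ge\max\{\gamma p(x),\,R^{-1}\sup f\}$, if $f\ge f(x)/2$ on $\mathbb B(x,1/R)$, and if*
$$\int f\,e^{-\beta|\cdot-x|^2}\ge\gamma\int p\,e^{-\beta|\cdot-x|^2}\qquad\text{for all }\beta\ge0. \tag{6}$$

*Proof.* See Appendix A.1. ∎

**Remark 1.** Condition (6) is the Gaussian tilt condition of [8]. For continuous $f$ and $p$, letting $\beta\to\infty$ in (6) gives $f(x)\ge\gamma p(x)$. If also $f(x)>0$, the other two conditions only specify how large $R$ must be.

The next result requires no structure of $p$ beyond the existence of $f$.

**Theorem 2 (Covering a component).** *For every $p$ and all seeds, computing the ladders and $\widehat Z$ has expected cost*

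$$\operatorname{poly}\big(d,n,\log R,1/\gamma,1/\varepsilon,\log(1/\delta)\big). \tag{7}$$

*Fix a component $f$ for which some seed is admissible. With probability at least $1-\delta$, the following hold.*

1. *$\int(1-U)\,d\nu_f\le\varepsilon$.*
2. *Calls to the sampler return independent exact samples from $\sigma$, each at expected cost (7).*
3. *$|\widehat Z-\int Up|\le\varepsilon\int Up$.*

*Proof.* See Appendix A.3. ∎

To obtain all of $\pi$, we require that finitely many components account for $p$.

**Assumption 1.** There are $R$-regular components $f_1,\dots,f_k$ of $p$ and a number $\Lambda\ge1$ such that $p\le\Lambda\sum_if_i$. We denote their weights by $w_i$ and their laws by $\pi_i$. The algorithm knows $R$, $k$ and $\Lambda$.

**Remark 2.** The assumption holds with $\Lambda=1$ for a sum of $R$-regular log-concave functions, and also for their maximum. Changing $\Psi$ by at most $b$ in the supremum norm multiplies $\Lambda$ by $e^{2b}$. Upper bounds on $R,k,\Lambda$ can be used in place of their values.

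For high accuracy we use one more kernel. Let $\mathcal Y$ be the concatenation of the lists $\mathcal Y_L$ of the surviving ladders, and let $S$ be the average of $S_y^p$ over $y\in\mathcal Y$. Let $G$ run the tests of all surviving ladders at the current point, and move to a fresh sample from $\sigma$ if any test passes. Put

$$P=\tfrac12I+\tfrac14S+\tfrac14G.$$

**Theorem 3 (Sampling a mixture).** *Let Assumption 1 hold.*

1. *Suppose every $f_i$ with $w_i\ge\varepsilon/(\Lambda k)$ has an admissible seed. Run the algorithm with $\varepsilon/(\Lambda k)$ and $\delta/k$ in place of $\varepsilon$ and $\delta$. With probability at least $1-\delta$,*
$$\|\sigma-\pi\|_{\rm TV}\le\varepsilon,\qquad |\widehat Z/Z-1|\le2\varepsilon.$$
2. *Suppose every $f_i$ has an admissible seed. Run the algorithm with $1/2$ and $\delta/k$ in place of $\varepsilon$ and $\delta$. With probability at least $1-\delta$, the $\pi$-reversible kernel $P$ has spectral gap at least $\lambda=(40\Lambda kn\Gamma J)^{-1}$, and*
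$$\chi^2(\sigma P^j\,|\,\pi)\le2\Lambda k\,e^{-2\lambda j}\qquad(j\ge0).$$

*On these events, an $\varepsilon$-accurate sample has expected cost $\operatorname{poly}(d,k,n,\Lambda,\log R,1/\gamma,\log(1/\delta))$, multiplied by $\operatorname{poly}(1/\varepsilon)$ in case 1 and by $\log(1/\varepsilon)$ in case 2.*

*Proof.* See Appendix A.4. ∎

Combining Theorems 1 and 3 gives the result in the title.

**Corollary 1 (One sample per mode).** *Let Assumption 1 hold. For case 1 of Theorem 3, put $w=\varepsilon/(\Lambda k)$. For case 2, let $w\in(0,1/2]$ be a known lower bound on all weights. Suppose the seeds are drawn before the algorithm runs, in one of the following ways.*

- *(a) For each $i$ with $w_i\ge w$, some seed has law at most $M\pi_i$, with $M\ge1$ known. The seeds may be dependent, and the remaining seeds are arbitrary. Take $\gamma=\min\{w,\delta/(kM)\}$.*
- *(b) There are $n\ge2\alpha^{-1}\log(k/\delta)$ independent seeds, each with law at least $\alpha\pi_i$ for every $i$ with $w_i\ge w$. Take $\gamma=w$.*

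*Then the corresponding conclusion of Theorem 3 holds with probability at least $1-2\delta$.*

*Proof.* See Appendix A.4. ∎

**Remark 3.** The accuracy guarantee is conditional on the seeds and the preprocessing. Thus $k$ seeds produce arbitrarily many independent samples. Samples from $\pi$ itself satisfy (b) with $\alpha=w$, so $O(\Lambda k\varepsilon^{-1}\log(k/\delta))$ of them suffice in case 1. The lower bound of order $k/\varepsilon^2$ noted in [10] concerns access to the score, which does not reveal the weights of disjoint components.

Finally, the locations of the modes are not an adequate substitute for random seeds.

**Theorem 4 (Exact modes do not suffice).** *For every sufficiently large even $d$, there is a family of targets $p=e^{-\Psi_1}+e^{-\Psi_2}$ with the following properties. Both weights are at least $0.49$. Both potentials are smooth and even, so both components have mode and mean $0$, and*

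$$\tfrac1{16}I\preceq\nabla^2\Psi_i\preceq16I.$$

*Every randomized algorithm that queries $p$ and all its derivatives at no more than $e^{cd}$ points has total variation error at least $0.4$ on some member of the family. This remains true if it receives seeds from $\mathcal N(0,I/16)$, whose density is at most $4^d\pi_i$ for $i=1,2$.*

*Proof.* See Appendix A.5. ∎

In particular, the polynomial dependence on $M$ in Corollary 1 cannot be replaced by $M^{o(1)}$.

## 4 Examples

**Gaussian modes of different shapes.** Consider two planar Gaussians with covariances $\operatorname{diag}(1,\kappa^{-1})$ and $\operatorname{diag}(\kappa^{-1},1)$, and means of norm at most $\kappa$, where $\kappa\ge1$. After any common linear change of variables, the product of their condition numbers is at least $\kappa^2$. Hence every constant preconditioner leaves one mode with condition number at least $\kappa$. Both components are $3\kappa$-regular, so the cost in Corollary 1 is polylogarithmic in $\kappa$.

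**A union given by one oracle.** Let $K_1,\dots,K_k\subset\mathbb B(0,R)$ be convex bodies, each containing a ball of radius $1/R$. Suppose we can test membership only in their union. One uniform point from each body then suffices to sample the union approximately and to estimate its volume. The cost is $\operatorname{poly}(d,k,\log R,1/\varepsilon,1/\delta)$, however the bodies intersect.

**Correcting locally equilibrated chains.** Suppose independent runs of some sampler have law $\sum_i\alpha_i\pi_i$, with unknown and possibly very wrong weights $\alpha_i\ge\alpha$. Under Assumption 1, Corollary 1(b) turns $O(\alpha^{-1}\log(k/\delta))$ of their endpoints into a sampler for $\pi$.

## 5 Conclusion

For mixtures of log-concave densities given by their values, one typical point from each relevant component is enough to resolve both difficulties raised in [1]. The relative weights and the different local geometries can then be handled at polynomial cost, with polylogarithmic dependence on the range of scales. Knowing the exact modes is not enough.

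### 5.1 Limitations and future research

The polynomial has a large degree, and we report no numerical experiments. The results concern a Metropolis algorithm with auxiliary levels and jumps, and give no new bound for the tamed Euler scheme of [1]. Log-concavity is used to retain a Poincaré inequality at every level of a ladder. Curved modes, such as the Rosenbrock valley, are covered only to the extent that a few log-concave pieces approximate them. Reducing the degree and allowing curved components are natural next questions.

## A Postponed proofs

Appendix A.1 treats the seeds, A.2 the local moves, and A.3 the ladder chain. Appendices A.4 and A.5 prove the results on mixtures and the lower bound. Two elementary lemmas on log-concave functions are collected in A.6.

Besides Chernoff bounds, we use two known facts about a log-concave probability density $\nu$.

- **(F1)** For locally Lipschitz $\phi$, one has $\operatorname{Var}_\nu\phi\le C\operatorname{tr}(\operatorname{Cov}\nu)\int|\nabla\phi|^2d\nu$ [20, 21].
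- **(F2)** If an affine function has variance $1$ under $\nu$, its law has density at most $1$. This follows from log-concavity of marginals and [22, Lemma 5.5].

### A.1 Analysis of the seeds

**Proof of Theorem 1, part 1.** Consider the dyadic ladder, and put $A_0=4L/\gamma^2$ and $t=\gamma/(32d)$. For $x\in\mathcal C$, let $\underline f(x)$ be the infimum of $f$ over the smallest cell $Q_1$ containing $x$. We bound the $\nu_f$-measure of four sets of seeds, using $\int f\ge\gamma Z$.

(i) The set where $x\notin\mathcal C$ or $f(x)=0$ has measure at most $2^de^{-D_1/2}\le\gamma/8$, by Lemma 4.

(ii) The set where $f(x)<2p(x)/A_0$ has measure at most $2/(A_0\gamma)$.

(iii) Fix $\ell<L$. The set where $F_\ell<Z_{\ell+1}/A_0$ is a union of cells. The $f$-mass of each is less than $1/A_0$ times the $p$-mass of its parent. Parents are disjoint and have at most two children, so the total $f$-mass is at most $2Z/A_0$. The union over $\ell$ therefore has measure at most $2(L-1)/(A_0\gamma)$.

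(iv) The smallest cells have diameter at most $t/R$. Lemma 5 gives $\int_{\mathcal C}(f-\underline f)\le2dt\int f$. Each of the two subsets of $\mathcal C$

$$\{\underline f(x)<f(x)/2\},\qquad \{\underline f(x)|Q_1|<F_1/2\}$$

has $f$-mass at most twice this integral. For the second, sum over the cells of which it consists. Each thus has measure at most $4dt=\gamma/8$.

These bounds add up to less than $\gamma$. For any other seed,

$$\underline f(x)\le f(x)\le2\underline f(x),\qquad \underline f(x)|Q_1|\le F_1\le2\underline f(x)|Q_1|.$$

Hence $\nu_1\ge g_0/2$. Moreover, $z_0=p(x)|Q_1|$ satisfies

$$\frac{Z_1}{2A_0}\le\frac{Z_2}{2A_0}\le\frac{F_1}2\le z_0\le A_0F_1.$$

Since $2A_0\le A$, these inequalities and (iii) give (5). ∎

**Proof of Theorem 1, part 2.** Consider the Gaussian ladder. For $|v|\le1/R$, the inequality $f(x)^2\ge f(x+v)f(x-v)$ gives $f(x+v)\le2f(x)$. Log-concavity along rays then gives

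$$f(x+v)\le2^{\max\{1,R|v|\}}f(x)\qquad\text{for all }v.$$

Under $g_0$, the displacement $v$ has law $\mathcal N(0,I/(2dR^2))$. Thus $\mathbb P(R|v|\le1)\ge1/2$, and

$$\mathbb E\,2^{R|v|}\le e^{1/2}\,\mathbb E\,e^{R^2|v|^2/2}\le\sqrt{2e}.$$

It follows that

$$\tfrac14f(x)\int q_1\le F_1\le5f(x)\int q_1. \tag{8}$$

So $\nu_1\ge g_0/10$ on $\mathbb B(x,1/R)$, and $\int\min(g_0,\nu_1)\ge1/20$. From (6), (8) and $\gamma p(x)\le f(x)\le p(x)$, we also get $\gamma Z_1/5\le z_0\le4F_1/\gamma$.

Let $F(\beta)=\int fe^{-\beta|\cdot-x|^2}$ and $\phi(\beta)=\log(F(0)/F(\beta))$. The function $\phi$ is nondecreasing and concave, and $\phi(0)=0$. By Lemma 4 with $D=4d$, at least half of the mass of $f$ lies in $\mathbb B(0,20Rd)$. Therefore $F(0)\le2(40Rd)^d\sup f$. Together with (8), this gives

$$\phi(\beta_1)\le\log(8R)+d\log(40R^2d^{3/2})\le D_2.$$

For $\beta\le\beta_1$, concavity yields $\phi((1-1/D_2)\beta)\ge\phi(\beta)-1$. Hence $F_{\ell+1}\le eF_\ell$ for $\ell<L-1$.

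Lemma 4 also gives $|x|\le5RD_2$. Thus $q_{L-1}\ge1/e$ on $\mathbb B(0,20Rd)$, and $F_L\le2eF_{L-1}$. By (6), we have $Z_{\ell+1}\le2eF_\ell/\gamma$ for every $\ell<L$. Since $A\ge20/\gamma$, the ladder is balanced. ∎

### A.2 Analysis of the local moves

Stretch moves toward the vertices of one suitable simplex control the variance.

**Proposition 1.** *Let $\nu$ be a log-concave probability density and let $D\ge d$. Let $y_0,\dots,y_d$ be affinely independent points with $\nu(y_j)\ge e^{-D}\sup\nu$. Denote their barycentric coordinate functions by $\lambda_j$, and put $\rho^2=\sum_{j=1}^d\operatorname{Var}_\nu\lambda_j$. Then every bounded measurable $u$ satisfies*

$$\operatorname{Var}_\nu u\le C(1+\rho^2)\,d^3D^3\sum_{j=0}^d\mathcal E^\nu_{y_j}(u).$$

*Proof.* The statement is affine invariant, so take $y_0=0$ and $y_j=e_j$. Then $\rho^2=\operatorname{tr}\operatorname{Cov}\nu$. Let $\Delta$ be the simplex with these vertices, and let $\|\cdot\|$ be the norm of $L^2(\nu)$.

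For $y\in\Delta$, $s\ge0$ and $t=1-e^{-s}\le s$, log-concavity gives

$$\nu(H_{y,s}x)\ge\nu(x)^{1-t}\nu(y)^t\ge e^{-Ds}\nu(x).$$

Using $D\ge d$ and a change of variables, we obtain

$$e^{-ds}\nu(H_{y,s}x)\ge e^{-2Ds}\nu(x),\qquad \|\phi\circ H_{y,s}\|\le e^{Ds}\|\phi\|. \tag{9}$$

*Contraction toward a vertex.* Put $a_j(s)=\|u\circ H_{y_j,s}-u\|$. By (3) and (9),

$$\int_0^{1/D}a_j(s)^2\,ds\le4e^2\,\mathcal E^\nu_{y_j}(u).$$

For $r,s\in[0,1/(2D)]$, the identity $H_{y_j,r}\circ H_{y_j,s}=H_{y_j,r+s}$ and (9) give $a_j(s)\le a_j(r+s)+e^{1/2}a_j(r)$. Squaring and averaging over $r$ shows that

$$a_j(s)^2\le CD\,\mathcal E^\nu_{y_j}(u)\qquad\text{for every }s\in[0,1/(2D)]. \tag{10}$$

*Contraction toward any point of $\Delta$.* Fix $s=1/(2D)$ and $t=1-e^{-s}\ge1/(4D)$. For $y\in\Delta$, define $s_0,\dots,s_d\ge0$ by

$$e^{-(s_0+\dots+s_j)}=1-t\big(\lambda_0(y)+\dots+\lambda_j(y)\big),$$

and write $H_j=H_{y_j,s_j}$. Then $\sum_js_j=s$ and $H_{y,s}=H_0\circ\dots\circ H_d$. Consequently,

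$$u\circ H_{y,s}-u=\sum_{j=0}^d(u\circ H_j-u)\circ H_{j+1}\circ\dots\circ H_d.$$

By (9), (10) and Cauchy–Schwarz,

$$\sup_{y\in\Delta}\|u\circ H_{y,s}-u\|^2\le\xi:=CdD\sum_j\mathcal E^\nu_{y_j}(u). \tag{11}$$

*Smoothing.* Let $Y$ have independent coordinates, each with density $r\mapsto30d^3r^2(1-dr)^2$ on $[0,1/d]$. Its joint density $\varphi$ is $C^1$ and supported in $\Delta$. The vector $\nabla\log\varphi(Y)$ has mean zero and covariance $40d^2I$.

The function $\bar u(x)=\mathbb E\,u((1-t)x+tY)$ is $C^1$, and

$$\nabla\bar u(x)=-\frac{1-t}t\,\mathbb E\big[(u(H_{Y,s}x)-u(x))\,\nabla\log\varphi(Y)\big].$$

Cauchy–Schwarz and (11) give $\|\bar u-u\|^2\le\xi$ and $\int|\nabla\bar u|^2d\nu\le40d^2t^{-2}\xi$. By (F1),

$$\operatorname{Var}_\nu u\le2\xi+2\operatorname{Var}_\nu\bar u\le C(1+\rho^2)d^2D^2\xi.$$

This is the claim. ∎

Such a simplex is present even in a heavily contaminated sample. It does not have to be identified.

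**Lemma 1.** *Let $\nu$ be a log-concave probability density, and let $\mu$ be any probability density with $\int\min(\mu,\nu)\ge1/M$, where $M\ge2$. Let $\eta\in(0,1)$, and let $\mathcal Y$ consist of at least $CMd\log(2/\eta)$ independent samples from $\mu$. With probability at least $1-\eta$, all bounded measurable $u$ satisfy*

$$\operatorname{Var}_\nu u\le Cd^9M^3\sum_{y\in\mathcal Y}\mathcal E^\nu_y(u).$$

*Proof.* Put $D=2d+2\log(2M)$ and $\mathcal H=\{\nu\ge e^{-D}\sup\nu\}$. Lemma 4 gives $\nu(\mathcal H^c)\le1/(2M)$. The probability density $\mu'\propto\min(\mu,\nu)\mathbf 1_{\mathcal H}$ therefore satisfies $\mu'\le2M\mu$ and $\mu'\le2M\nu$.

Independent points $Y_0,\dots,Y_d\sim\mu'$ lie in $\mathcal H$ and are almost surely affinely independent. Condition on all of them except $Y_j$. Let $h$ be an affine function that vanishes at these $d$ points and has variance $1$ under $\nu$. Then $\lambda_j=h/h(Y_j)$, and (F2) gives

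$$\mathbb P\Big(|h(Y_j)|\le\frac1{8Md}\Big)\le\frac1{2d}.$$

With probability at least $1/2$, we thus have $\rho^2\le64M^2d^3$. In that case the constant in Proposition 1 is at most $CM^2d^6D^3\le Cd^9M^3$.

Write $\mu$ as a mixture in which $\mu'$ has weight $1/(2M)$. By a Chernoff bound, with probability at least $1-\eta/2$, the list $\mathcal Y$ contains $\lceil\log_2(2/\eta)\rceil$ disjoint groups of $d+1$ independent draws from $\mu'$. All groups fail with probability at most $\eta/2$. The other anchors contribute nonnegative terms. ∎

### A.3 Analysis of the ladder chain

Fix a stage $m$ of one ladder. Let $\tau\ge0$ be the hitting time of level $0$, and put

$$u_\ell(x)=u(\ell,x)=\mathbb E_{(\ell,x)}\theta^\tau\in[0,1].$$

The first lemma holds for every ladder.

**Lemma 2.** *A test at $x$ passes with probability $u_m(x)$. The output of a trial has sub-probability density $u_mg_m/T$. The Dirichlet form $\mathcal E$ of $K_m$ with respect to $\Pi$ satisfies*

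$$\mathcal E(u)\le\frac1T\sum_{\ell=1}^m\int g_\ell.$$

*Proof.* The first statement follows from $\mathbb P(N\ge j)=\theta^j$.

Let $E\subset\mathbb R^d$ be measurable and let $j\ge1$. Start the chain from $g_0$ at level $0$. By reversibility, the probability of avoiding level $0$ at times $1,\dots,j$ and ending in $\{m\}\times E$ equals

$$\int_Eg_m(x)\,\mathbb P_{(m,x)}(\tau=j)\,dx.$$

Multiplying by $(1-\theta)\theta^j$ and summing proves the second statement.

Finally, $u=1$ on level $0$, while $u=\theta K_mu$ on the other levels. There we have $0\le K_mu-u\le1/T$. The third statement follows from

$$\mathcal E(u)=\mathcal E(1-u)=\int(1-u)(K_mu-u)\,d\Pi.$$

This proves the lemma. ∎

The next lemma shows that the excursions cover the component. The chain need not mix on the rest of the target.

**Lemma 3.** *Suppose the ladder is balanced for $f$, and suppose*

$$F_\ell/4\le z_\ell\le2Z_\ell\qquad(1\le\ell<m), \tag{12}$$

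$$\operatorname{Var}_{\nu_\ell}v\le\Gamma\sum_{y\in\mathcal Y_\ell}\mathcal E_y^{\nu_\ell}(v)\qquad(1\le\ell\le m,\ v\text{ bounded}). \tag{13}$$

*Then $\int u_m\,d\nu_m\ge1-\varepsilon$, and a trial succeeds with probability at least $1/(4AT)$.*

*Proof.* Put $\nu_0=g_0$. Monotonicity of the $q_\ell$ and (5) give

$$Z_\ell\le AF_\ell\quad(1\le\ell\le L),\qquad \nu_{\ell+1}\ge\nu_\ell/A\quad(1\le\ell<L). \tag{14}$$

In particular, $\int\min(\nu_{\ell-1},\nu_\ell)\ge1/A$ for all $\ell\ge1$, the case $\ell=1$ being part of (5). From (5), (12) and (14),

$$\int g_\ell\le4A,\qquad g_\ell\ge\frac{\nu_\ell}{2A}\qquad(0\le\ell\le m). \tag{15}$$

Lemma 2 now gives $\mathcal E(u)\le4AL/T$. On the other hand,

$$\mathcal E(u)=\frac13\sum_{\ell=1}^m\int\min(g_{\ell-1},g_\ell)(u_\ell-u_{\ell-1})^2+\frac1{3J}\sum_{\ell=1}^m\sum_{y\in\mathcal Y_\ell}\mathcal E^{g_\ell}_y(u_\ell).$$

Define

$$c_\ell=\int u_\ell\,d\nu_\ell,\qquad V_\ell=\operatorname{Var}_{\nu_\ell}u_\ell,\qquad W_\ell=\int\min(\nu_{\ell-1},\nu_\ell)(u_\ell-u_{\ell-1})^2.$$

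Then $c_0=1$ and $V_0=0$. By (13), (15) and monotonicity of (3),

$$\sum_\ell V_\ell\le6A\Gamma J\,\mathcal E(u),\qquad \sum_\ell W_\ell\le6A\,\mathcal E(u).$$

Write $c_\ell-c_{\ell-1}=(c_\ell-u_\ell)+(u_\ell-u_{\ell-1})+(u_{\ell-1}-c_{\ell-1})$. Squaring and integrating against $\min(\nu_{\ell-1},\nu_\ell)$ gives

$$(c_\ell-c_{\ell-1})^2\le3A\,(V_\ell+W_\ell+V_{\ell-1}).$$

Therefore, by (4),

$$(1-c_m)^2\le L\sum_{\ell=1}^m(c_\ell-c_{\ell-1})^2\le54A^2L\Gamma J\,\mathcal E(u)\le\frac{216A^3L^2\Gamma J}T\le\varepsilon^2.$$

By Lemma 2 and (15), the success probability is at least $c_m/(2AT)\ge1/(4AT)$. ∎

**Proof of Theorem 2.** There are at most $2n$ ladders. Each has at most $L_*$ stages, and each stage uses at most $8ATJ$ trials. A trial or test has expected length less than $T$. Together with (4), this gives the cost bound (7), including the computation of $\widehat Z$.

*Accuracy of the counts.* Condition on everything before stage $m$ of any ladder. Put $\widetilde Z_m=\int u_mpq_m$. By Lemma 2, a trial succeeds with probability $s=\widetilde Z_m/(Tz_{m-1})$. If $s=0$, the ladder is discarded. Otherwise, imagine continuing the trials without the cap. Their successful outputs are independent, with density

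$$\mu_m=\frac{u_mpq_m}{\widetilde Z_m}.$$

Except with probability $2e^{-cJ}$, the number $r$ of trials needed for $J$ successes satisfies

$$\frac J{2s}\le r\le\frac{2J}s. \tag{16}$$

For large $C_0$, (16) holds at all these stages of all ladders with probability at least $1-\delta/4$. It implies $\widetilde Z_m/2\le z_m\le2\widetilde Z_m$ at every completed stage. At the last stage, it also implies $s\ge1/(16AT)$ for every surviving ladder, balanced or not. That is,

$$\int u^ap\ge\frac{z^a}{16A}. \tag{17}$$

*Induction along a balanced ladder.* Fix one ladder that is balanced for $f$. Lemma 1 with $M=2A$, together with (5), gives (13) for $\ell=1$, except with probability $\delta/(4L_*)$.

Suppose (12) and (13) hold at stage $m$. Lemma 3 gives $F_m/2\le\widetilde Z_m\le Z_m$ and $s\ge1/(4AT)$. On the event (16), the ladder survives this stage, and (12) holds for $\ell=m$. If $m<L$, then (14) gives

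$$\mu_m\ge\frac{u_m\nu_m}A,\qquad \nu_{m+1}\ge\frac{\nu_m}A.$$

Thus $\int\min(\mu_m,\nu_{m+1})\ge1/(2A)$. Apply Lemma 1 to the first $J$ successes of the uncapped trials. It gives (13) for $\ell=m+1$, except with conditional probability $\delta/(4L_*)$.

A union bound shows that, with probability at least $1-\delta/2$, (17) holds, the balanced ladder survives, and (13) holds at all its levels. Since $\nu_L=\nu_f$ and $U\ge u^a$ for every $a$, Lemma 3 proves assertion 1.

*Combination.* By Lemma 2, the output of a combined trial has sub-probability density

$$\sum_a\frac{z^a}z\cdot\frac{u^ap}{Tz^a}\prod_{b<a}(1-u^b)=\frac{Up}{Tz}.$$

Its law conditional on success is therefore exactly $\sigma$. Applying (17) to the largest $z^a$ shows that the success probability is at least $1/(32AnT)$. Wald's identity gives assertion 2. A Chernoff bound gives assertion 3, except with probability $\delta/2$. ∎

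### A.4 Convergence for mixtures

**Proof of Theorem 3.** Assumption 1 implies $\max_iw_i\ge1/(\Lambda k)$, so at least one component has an admissible seed. We work on the intersection of the events constructed in the proof of Theorem 2 for the seeded components. It has probability at least $1-\delta$.

*Case 1.* We have

$$\int(1-U)\,d\pi\le\Lambda\sum_iw_i\int(1-U)\,d\pi_i\le\varepsilon.$$

Indeed, in each summand both factors are at most $1$, and one is at most $\varepsilon/(\Lambda k)$. Since $\min(\sigma,\pi)\ge U\pi$, this proves the total variation bound. It also gives $(1-\varepsilon)Z\le\int Up\le Z$, and hence the bound on $\widehat Z$.

*Case 2.* Rescale so that $Z=1$. The jumps of $G$ have the symmetric flow density $U(x)p(x)U(x')p(x')/\int Up$. Thus $G$ and $P$ are $\pi$-reversible. For bounded $v$ and $\bar v=\int v\,d\sigma$, the Dirichlet form of $G$ is

$$\mathcal E_G(v)=\int(v-\bar v)^2Up.$$

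For each $i$, inequality (13) at the top level of a balanced ladder, together with $f_i\le p$, gives

$$w_i\operatorname{Var}_{\pi_i}v\le\Gamma|\mathcal Y|\,\mathcal E_S(v).$$

Let $v_i=\int v\,d\pi_i$. Since $\int U\,d\pi_i\ge1/2$,

$$(v_i-\bar v)^2\le4\operatorname{Var}_{\pi_i}v+4\int U(v-\bar v)^2d\pi_i.$$

It follows that

$$\int(v-\bar v)^2f_i\le5\Gamma|\mathcal Y|\,\mathcal E_S(v)+4\mathcal E_G(v)\le20\Gamma|\mathcal Y|\,\mathcal E_P(v).$$

Summing over $i$, and using Assumption 1 and $|\mathcal Y|\le2nJ$, gives $\operatorname{Var}_\pi v\le\lambda^{-1}\mathcal E_P(v)$. This extends to $L^2(\pi)$ by density.

The kernel $P$ is lazy, so each step contracts $\chi^2$ by at least the factor $(1-\lambda)^2$. Also, $\int U\,d\pi\ge\frac12\max_iw_i\ge1/(2\Lambda k)$, so $\sigma\le2\Lambda k\,\pi$. This proves the convergence bound. A step of $P$ uses at most $2n$ tests and one sample from $\sigma$, or one stretch move. The cost bounds follow from Theorem 2. ∎

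**Proof of Corollary 1.** Each component with $w_i\ge w$ has weight at least $\gamma$, so Theorem 1 applies. In (a), its designated seed is inadmissible with probability at most $M\gamma\le\delta/k$. In (b), each seed is admissible for it with probability at least $\alpha(1-\gamma)\ge\alpha/2$. All seeds then fail with probability at most $e^{-\alpha n/2}\le\delta/k$. A union bound and Theorem 3 complete the proof. ∎

### A.5 The lower bound

**Proof of Theorem 4.** For an orthogonal projection $\Theta$ of rank $d/2$, put

$$\Sigma^{-1}=16\,\Theta+\tfrac1{16}(I-\Theta),\qquad Q(x)=x^\top\Sigma^{-1}x-3|x|^2.$$

Let $f_2$ be the density of $\mathcal N(0,\Sigma)$, and let $\phi$ be the density of $\mathcal N(0,I/2)$. Since $\det\Sigma=1$,

$$\frac{f_2(x)}{\phi(x)}=2^{-d/2}e^{-|x|^2/2}e^{-Q(x)/2}.$$

Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-2]$ and $1$ on $[-1,\infty)$. Define

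$$h=\frac{f_2}\phi\,\chi(Q),\qquad f_1=\phi\,(1-h),\qquad p=f_1+f_2.$$

The function $s\mapsto e^{-s/2}\chi(s)$ and its first two derivatives are bounded. Also, $|\nabla Q(x)|\le32|x|$ and $\|\nabla^2Q\|_{\rm op}\le32$. Hence, uniformly in $x$ and $\Theta$,

$$|h|+|\nabla h|+\|\nabla^2h\|_{\rm op}\le C\,2^{-d/2}.$$

For large $d$, the function $f_1$ is therefore positive, smooth and even. It satisfies $-\nabla^2\log f_1=2I+O(2^{-d/2})$ and $\int f_1=1-O(2^{-d/2})$. This proves the stated properties of the family. Direct comparison of the densities shows that $\mathcal N(0,I/16)\le4^d\pi_i$ for both $i$.

Outside the closed set $E_\Theta=\{Q\le-1\}$, we have $p=\phi$, and all derivatives agree as well. Let $\xi,\xi'$ be independent $\chi^2_{d/2}$ variables. Under $f_2$, the variable $Q$ has the law of $\frac{13}{16}\xi-47\xi'$. Thus $\pi(E_\Theta)\ge0.45$ for large $d$.

Now choose $\Theta$ uniformly at random. Membership $x\in E_\Theta$ requires $x\ne0$ and $|\Theta x|^2<\frac3{16}|x|^2$. For fixed $x\neq0$, the ratio $|\Theta x|^2/|x|^2$ has the law of $\xi/(\xi+\xi')$. A Chernoff bound gives a universal $c_0>0$ with

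$$\mathbb P(x\in E_\Theta)\le\mathbb P(13\xi<3\xi')\le e^{-c_0d}.$$

Run the algorithm with the oracle for $\phi$, allowing at most $N$ queries. Its queries and its output are independent of $\Theta$, also when it receives seeds from $\mathcal N(0,I/16)$. With probability at least $1-(N+1)e^{-c_0d}$, none of these points lies in $E_\Theta$. On that event, the run with the oracle for $p$ and the same random choices is identical.

For $N\le e^{c_0d/2}$ and large $d$, there is consequently a $\Theta$ for which the output lies in $E_\Theta$ with probability at most $0.05$. The total variation error for this target is at least $0.4$. ∎

### A.6 Auxiliary results

**Lemma 4.** *Let $f$ be log-concave with $0<\int f<\infty$, and let $D\ge1$. Then*

$$\nu_f\big(f<e^{-D}\sup f\big)\le2^de^{-D/2}.$$

*If $f$ is $R$-regular, then $\{f\ge e^{-D}\sup f\}\subset\mathbb B(0,5RD)$.*

*Proof.* For every $o$, we have $\sqrt{f(x)f(o)}\le f((x+o)/2)$. Integrating in $x$ and taking the supremum over $o$ gives $\sqrt{\sup f}\int\sqrt f\le2^d\int f$. On the set in the first claim, $f\le e^{-D/2}\sqrt{f\sup f}$, and that claim follows.

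Now choose $o$ with $f(o)\ge0.9\sup f$, and put $t=1/(2D)$. If $f(x)\ge e^{-D}\sup f$, then

$$f((1-t)o+tx)\ge0.9\,e^{-1/2}\sup f\ge\tfrac12\sup f.$$

Both this point and $o$ lie in $\mathbb B(0,R)$. Thus $t|x-o|\le2R$ and $|x|\le5RD$. ∎

**Lemma 5.** *Let $f$ be an $R$-regular component, let $0<t<1$, and put $\tilde f(x)=\inf_{|v|\le t/R}f(x+v)$. Then $\int(f-\tilde f)\le2dt\int f$.*

*Proof.* The function $\tilde f$ is log-concave and hence measurable. Choose $o$ such that $f\ge\frac12\sup f$ on $\mathbb B(o,1/R)$. For $|v|\le t/R$,

$$f((1-t)x+to+v)\ge f(x)^{1-t}f(o+v/t)^t\ge2^{-t}f(x).$$

Taking the infimum over $v$ and integrating in $x$ gives

$$\int\tilde f\ge2^{-t}(1-t)^d\int f\ge(1-2dt)\int f.$$

This is the claim. ∎
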